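# The Price of Comfort Consensus in Demand Response of Grid-Interactive Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus schemes for demand response keep all buildings at the same comfort index. This paper determines how much curtailment that requirement can cost, compared with a central dispatcher that knows the entire request. Buildings are arbitrary, thermally separate RC networks that start at equilibrium. Tracking is ideal, the weather is constant, and ramp limits are not imposed. For a constant request and arbitrary power limits, saturated consensus delivers at least two thirds of the largest possible curtailment. For first-order buildings the guarantee is $0.6821\ldots$, which is sharp when powers are clipped at their limits. Without power limits, the cost of revising a nonnegative request is found exactly. With $n$ upward revisions and a symmetric comfort band, the worst-case loss factor is $(2n+1)\rho$, where $\rho=1.2984\ldots$, regardless of the number of downward revisions. If the request instead varies freely within a factor $\Lambda$, the worst-case factor is $2\ln\Lambda+O(1)$.

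## I. Introduction

Buildings supply demand response (DR) by letting their temperatures drift, so a group of buildings must decide how to share the discomfort. A common choice is to drive a normalized comfort index to consensus [1], [2]. In the human-on-the-loop scheme of Mazarei Saadabadi *et al.* [1], a facility manager curtails one building and may revise the commitment during the event. The other buildings follow the comfort of that building.

The analysis in [1] certifies tracking, but does not ask what tracking costs. A light, poorly insulated building saves power by *being* warm, whereas a heavy building saves power by *becoming* warm. One temperature trajectory cannot be best for both. Power limits and revised commitments add to this conflict.

The price of fairness [3] has been studied for energy allocation [4], [5], but the loss considered here comes from thermal dynamics. The closest results concern aggregate flexibility. Hao *et al.* [6] bound the flexibility of first-order loads by battery models. Their outer bound implies that consensus retains one third of any feasible request when the comfort band is symmetric and there are no power limits (Section V). Tighter approximations for a given first-order fleet are computed in [7], [8]. Realizability guarantees for batteries with a common power-to-energy ratio are given in [9]. These works do not provide a fleet-independent guarantee for consensus under power limits, or for buildings whose walls store heat.

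For ideal tracking without ramp limits, the contributions are as follows:

1. For constant requests, saturated consensus delivers at least $2/3$ of the optimum, for any number of buildings, model orders, and power limits. For the first-order model of [1] the guarantee is $0.6821\ldots$, and this is sharp for the clipped rule.
2. Without power limits, the worst-case cost of $n$ upward revisions is determined exactly. The cost of free revisions within a given range is determined up to an additive constant.

Section II presents the model, and Section III defines the consensus rules. Section IV contains the analysis. Section V evaluates the campus of [1], and Section VI concludes.

## II. Problem Statement and System Modeling

### A. Problem Statement

Finitely many thermally separate buildings start at equilibrium, with common comfort index $\varepsilon^\star$ and powers $P_i^\star$. The ambient temperature is constant. Let $x_i=\varepsilon_i-\varepsilon^\star$ be the comfort deviation and $d_i=P_i^\star-P_i$ the curtailment.

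A *dispatch* is a choice of integrable functions $d_i$ on the event $[0,T]$. It *delivers* the request $d$ if $\sum_i d_i=d$. The comfort and power limits are
$$-\beta m\le x_i\le m,\qquad d_i\le p_i,$$
with $m>0$, $\beta\ge0$, and $p_i\in(0,\infty]$. The campus of [1] has $m=1/2$, $\beta=1$, and $p_i=P_i^\star$. The problem is to compare consensus with the best dispatch, which may use the whole request in advance.

### B. System Model

Each building is a finite RC network whose controlled air node has positive capacitance. By the classical Foster form of an RC admittance [10], its dynamics are $d_i=\mathcal Y_ix_i$ with $x_i(0)=0$, where
$$\mathcal Y_iy(t)=C_i\dot y(t)+k_i(t)y(0)+\int_0^tk_i(t-u)\dot y(u)\,du,\qquad k_i(t)=\sum_j\kappa_{ij}e^{-\nu_{ij}t}.\tag{1}$$
Here $C_i>0$ and $\kappa_{ij},\nu_{ij}\ge0$. A *first-order* building has $k_i\equiv G_i>0$, so that $d_i=C_i\dot x_i+G_ix_i$, as in [1].

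The transfer function of (1) is
$$Y_i(s)=s\Big(C_i+\sum_j\frac{\kappa_{ij}}{s+\nu_{ij}}\Big).$$
Put $K_i(t)=C_i+\int_0^tk_i$. Sums over all buildings are written $C,G,k,K,Y$.

The reciprocal of an RC admittance has the form [10]
$$\frac1{Y(s)}=\sum_j\frac{\lambda_j}{s+\mu_j},\qquad\lambda_j>0,\quad\mu_j\ge0.\tag{2}$$
Its impulse response $l$ is therefore positive and nonincreasing, and its step response $L(t)=\int_0^tl$ is concave. The same holds for each building, whose step response is denoted by $L_i$.

Throughout, $\varphi(\nu)=\int_0^1e^{-\nu u}du$.

## III. Consensus Framework

### A. Consensus Without Power Limits

If every building follows one trajectory $x$, delivering $d$ requires
$$x(t)=\int_0^tl(t-u)d(u)\,du.\tag{3}$$
This rule is causal. The leader, indexed by $0$, produces it by applying $\mathcal Y_0x$.

Call a bounded request $d\ge0$ *feasible* if some dispatch delivers it within the comfort limits. The *price of consensus* for a class of requests is the supremum of $\max_tx(t)/m$ over all campuses and all feasible requests in the class. By linearity, its reciprocal is the fraction of such a request that consensus can always deliver within the same limits.

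### B. Consensus With Power Limits

A dispatch is a *saturated consensus* if there is an absolutely continuous reference $x$, with $x(0)=0$, such that almost everywhere
$$x_i\le x,\qquad\min\{p_i,\mathcal Y_ix\}\le d_i\le p_i\qquad\text{for all }i.\tag{4}$$
This definition covers two natural rules.

Under the *clipped rule*, $d_i=\min\{p_i,\mathcal Y_ix\}$. Positivity of the impulse response then gives $x_i\le x$.

Under the *catch-up rule*, each building keeps $x_i\le x$ and $d_i\le p_i$, and applies $p_i$ whenever $x_i<x$. To verify (4), integrate (1) by parts:
$$\mathcal Y_iy=C_i\dot y+w_i[y],\qquad w_i[y](t)=k_i(0)y(t)+\int_0^t\dot k_i(t-u)y(u)\,du.\tag{5}$$
Since $\dot k_i\le0$, it follows that $\mathcal Y_ix_i\ge\mathcal Y_ix$ almost everywhere on $\{x_i=x\}$.

## IV. Performance Analysis

Let $a\approx1.7933$ and $b_*\approx1.1462$ be the positive roots of $e^a=1+a+a^2$ and $e^{b_*}=b_*+2$. Define
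$$\rho=(1+a)\varphi(a)=\frac{(1+a)^2}{1+a+a^2}=1.2984\ldots,\qquad c_*=\min_{b>0}\frac{b+e^{-b}}{1+b}=0.6821\ldots$$
Differentiation shows that the minimum is attained at $b_*$.

### A. Energy Bounds

**Lemma 1 (Energy).** If $x_i\le m$, then $\int_0^td_i\le mK_i(t)$. If also $x_i\ge-\beta m$, then
$$\int_{t_0}^td_i\le(1+\beta)mK_i(t-t_0),\qquad0\le t_0<t.$$

*Proof.* Integrating (5) gives
$$\int_0^td_i=C_ix_i(t)+\int_0^tk_i(t-u)x_i(u)\,du,$$
which proves the first bound. Subtract the same identity at $t_0$, and let $\tau=t-t_0$. The values of $x_i$ on $(t_0,t]$ enter with nonnegative weights of total $K_i(\tau)$. Those on $[0,t_0]$ enter with nonpositive weights of total magnitude
$$C_i+\int_0^{t_0}[k_i(u)-k_i(u+\tau)]\,du\le K_i(\tau).\qquad\blacksquare$$

### B. Comparison Trajectories

Write $F[y]=\sum_i\min\{p_i,\mathcal Y_iy\}$.

**Lemma 2 (Comparison).** Let $0<D<\sum_ip_i$. If $x,y$ are absolutely continuous, $x(0)\le y(0)$, and $F[x]\le D\le F[y]$ almost everywhere, then $x\le y$. The equation $F[x]=D$ with $x(0)=0$ has a unique solution, which is nondecreasing.

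*Proof.* Let $V(w)$ be the unique solution $v$ of $\sum_i\min\{p_i,C_iv+w_i\}=D$. The function $V$ is Lipschitz and nonincreasing in each coordinate. The hypotheses give $\dot x\le V(w[x])$ and $\dot y\ge V(w[y])$.

Let $e=x-y$ and $\bar e(t)=\max\{0,\max_{u\le t}e(u)\}$. The function $\bar e$ is absolutely continuous, and it is locally constant where $e<\bar e$. Where $e=\bar e$, (5) gives $w_i[e](t)\ge k_i(t)\bar e(t)\ge0$. Hence $\dot{\bar e}=\dot e\le0$ almost everywhere on that set. Therefore $\bar e\equiv0$.

Since the kernels are finite sums of exponentials, $\dot x=V(w[x])$ is a finite-dimensional Lipschitz system and has a unique solution. Comparing $x(\max\{t-h,0\})$ with $x(t)$, for $h>0$, proves monotonicity. ∎

For $b>0$, put $E=e^{-b}$ and $y_0=1-\varphi(b)$. The comparison trajectory is
$$y(t)=y_0+\frac{1-e^{-bt}}b,\qquad0\le t\le1,\tag{6}$$
which increases to $y(1)=1$. The normalized response of a thermal mode of rate $\nu$ is
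$$r_\nu(t)=\frac1{\varphi(\nu)}\Big[y_0e^{-\nu t}+\int_0^te^{-\nu(t-u)-bu}du\Big],\qquad r_\infty(t)=\dot y(t).$$
In particular, $r_0=y$. Let $f_\nu=\min\{1,r_\nu(0)\}$. The next lemma bounds every clipped mode by the same affine function of $f_\nu$, which allows the modes to be averaged.

**Lemma 3 (Clipped modes).** Let $b\ge\ln(3/2)$, $t\in[0,1]$, and $\tau=(1-e^{-bt})/(1-E)$. For every $\nu\in[0,\infty]$,
$$\min\{1,r_\nu(t)\}\ge(1-\tau)f_\nu+\tau\big[E+(2-3E)(1-f_\nu)\big].\tag{7}$$

*Proof.* If $f_\nu=1$, the right side equals $e^{-bt}$. This settles $\nu=\infty$. For finite $\nu$ with $f_\nu=1$, necessarily $\nu>0$, and
$$r_\nu(t)\ge e^{-\nu t}+e^{-bt}\frac{1-e^{-\nu t}}{1-e^{-\nu}}\ge e^{-bt}.$$

Now let $f_\nu<1$. Then $y_0<\varphi(\nu)$, so $\nu y_0<1$, and
$$\varphi(\nu)(\ddot r_\nu+b\dot r_\nu)=-\nu\,[1+(b-\nu)y_0]\,e^{-\nu t}\le0.$$
This says that $r_\nu$ is concave as a function of $e^{-bt}$, and hence of $\tau$. It suffices to check (7) at the endpoints. Equality holds at $t=0$. At $t=1$ the clipping is inactive, because
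$$\varphi(\nu)(1-r_\nu(1))=\int_0^1(1-e^{-b(1-u)})(e^{-\nu u}-e^{-\nu})\,du\ge0.$$

Put $X=1-E\ge1/3$ and $H=3-1/X\in[0,2]$. The remaining claim is $\Delta\ge H(1-y_0/\varphi(\nu))$, where
$$\Delta=\frac{r_\nu(1)-E}X=\frac1{X\varphi(\nu)}\Big[y_0e^{-\nu}+\int_0^1E(e^{bu}-1)e^{-\nu u}du\Big].\tag{8}$$
The bracket is the integral of $e^{-\nu u}$ against a positive measure on $[0,1]$ of mass $X$.

Let $z=e^{-\nu/3}$ and $v=2/(1+z)\in[1,2)$, so that $vz=2-v$. Simpson's three-eighths rule overestimates the integral of a function with nonnegative fourth derivative. Thus $\varphi(\nu)\le(1+z)^3/8=v^{-3}$, which is Lin's inequality [11]. It is enough to prove
$$\Delta\ge H(1-y_0v^3).\tag{9}$$

*Case 1: $b\ge5/4$.* By (8), $\Delta\ge v^3z^3=(2-v)^3$. Hölder's inequality gives
$$(2-v)^3+Hy_0v^3\ge\frac{8H}{(\sqrt H+y_0^{-1/2})^2}.$$
Both $H$ and $y_0$ increase with $b$, which gives the following bounds.

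| Range of $b$ | $H\le$ | $y_0\ge$ |
|---|---|---|
| $[1.25,1.4]$ | $1.68$ | $0.429$ |
| $[1.4,1.6]$ | $1.75$ | $0.46$ |
| $[1.6,\infty)$ | $2$ | $0.5$ |

In each row $\sqrt H+y_0^{-1/2}\le\sqrt8$, so (9) holds.

*Case 2: $b\le5/4$.* Here $e^b\le1+2b$, so $E(e^{bu}-1)\ge Ebu\ge Xu/2$. The measure $(Xu/2)\,du$ has mass $X/4$ and mean $2/3$. Apply Jensen's inequality to this part of (8), and use $e^{-\nu u}\ge z^3$ on the rest:
$$\Delta\ge\frac{v^3(z^2+3z^3)}4=\frac{(2-v)^2(3-v)}2=:\psi.$$

The binomial expansion of $y_0=1-\int_0^1(1-X)^udu$ has positive coefficients. Keeping three terms and taking their tangent at $X=2/3$ gives
$$y_0\ge\frac X2+\frac{X^2}{12}+\frac{X^3}{24}\ge\frac{2X}3-\frac5{81}\ge\frac{2X}3-\frac1{16}.$$
With $A=1+v^3/16$ and $B=2v^3/3$, the right side of (9) is therefore at most $(3-1/X)(A-BX)$. This is nonpositive if $B\ge3A$. Otherwise it is at most $(\sqrt{3A}-\sqrt B)^2$ by the arithmetic-geometric mean inequality. It remains to show that $(\sqrt\psi+\sqrt B)^2\ge3A$.

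Write $v=1+h$ with $h\in[0,1]$. Then
$$2\sqrt{\psi B}=\frac2{\sqrt3}(1-h^2)\sqrt{2+h-h^2}\ge(1-h^2)\,\frac{13+3(h-h^2)}8.$$
The last step follows from concavity of the square root by checking $h-h^2=0$ and $h-h^2=1/4$. Consequently,
$$48\big[(\sqrt\psi+\sqrt B)^2-3A\big]\ge(5-33h+63h^2)+h^2(6-19h+18h^2).$$
Both quadratics have negative discriminant, so the right side is positive. ∎

### C. Step-Response Bounds

The analysis of revisions needs a bound on $KL$. The analogous bound for renewal functions, with constant $2$, is due to Erickson [12]. The number $\rho$ appears as $\max_\mu(1+\mu)\varphi(\mu)$ in [13]. Applying that scalar bound separately to $K$ and $L$ would give $\rho^2$.

**Lemma 4 (Step response).** For $t>0$, $k(t)L(t)\le1$ and $t\le K(t)L(t)\le\rho t$.

*Proof.* The step response satisfies $Cl(t)+\int_0^tk(t-u)l(u)\,du=1$. Since $k$ is nonincreasing, $kL\le1$. Integration gives
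$$t=CL(t)+\int_0^tk(t-u)L(u)\,du\le K(t)L(t).$$

For the upper bound, rescale time so that $t=1$. Let $\gamma=a^2-a+1$ and
$$g(\mu)=e^{-\mu}(\mu^2+\gamma\mu+a^2)+(a-1)\mu-a^2.$$
Both $g$ and $g'$ vanish at $0$ and at $a$. Since $g''$ has at most two zeros, $g$ has at most four, counted with multiplicity. Thus $g$ does not change sign, and $g\ge0$. Equivalently,
$$\varphi(\mu)\le R(\mu):=\frac{\mu+a^2}{\mu^2+\gamma\mu+a^2},\qquad\mu\ge0.$$

Since $0<\gamma<2a$, write $\gamma=2a\cos\phi$ and $s_0=ae^{\mathrm i\phi}$. Partial fractions give $R(\mu)=2\operatorname{Re}[\omega/(\mu+s_0)]$, where $2\operatorname{Re}\omega=1$ and $2\operatorname{Re}(\omega/s_0)=1$. Applying $\varphi\le R$ term by term in (1) and (2) gives
$$L(1)\le2\operatorname{Re}\frac\omega{Y(s_0)},\qquad K(1)\le2\operatorname{Re}\frac{\omega Y(s_0)}{s_0}.$$
For complex $\xi,\zeta$,
$$4\operatorname{Re}\xi\operatorname{Re}\zeta\le2\operatorname{Re}(\xi\zeta)+2|\xi\zeta|=(2\operatorname{Re}\sqrt{\xi\zeta})^2.$$
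The factor $Y(s_0)$ cancels in the product. Using $1+e^{-\mathrm i\phi}=2\cos(\phi/2)e^{-\mathrm i\phi/2}$,
$$K(1)L(1)\le\Big(2\operatorname{Re}\frac\omega{\sqrt{s_0}}\Big)^2=\frac{(1+a)^2}{4a\cos^2(\phi/2)}=\frac{(1+a)^2}{2a+\gamma}=\rho.\qquad\blacksquare$$

### D. Main Results

**Theorem 1 (Constant requests with power limits).** For the model of Section II, let
$$Q=\sum_i\min\{p_i,\;mK_i(T)/T\}.$$

1. No dispatch with $x_i\le m$ and $d_i\le p_i$ has mean total curtailment above $Q$.
2. If $0<D\le2Q/3$, the clipped rule delivers the constant request $D$ with $0\le x_i\le m$ and $0\le d_i\le p_i$. Moreover, every saturated consensus with $\sum_id_i\le D$ satisfies $x_i\le m$.
3. If all buildings are first order, item 2 holds for $0<D\le c_*Q$.
4. For every $c\in(c_*,1)$, there are two first-order buildings that can deliver a constant $D^*$ within their limits, while the clipped rule for $cD^*$ violates the comfort limit.

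*Proof.* Item 1 follows from Lemma 1.

For item 2, rescale so that $T=m=1$, and let $\theta_i=\min\{1,p_i/K_i(1)\}$. Define a measure $\sigma$ on $[0,\infty]$ by placing masses $\theta_iC_i/Q$ at $\infty$ and $\theta_i\kappa_{ij}\varphi(\nu_{ij})/Q$ at $\nu_{ij}$. Its total mass is one.

For $y$ in (6), the quantity
$$\theta_i\Big[C_i\min\{1,r_\infty\}+\sum_j\kappa_{ij}\varphi(\nu_{ij})\min\{1,r_{\nu_{ij}}\}\Big]$$
is at most $\mathcal Y_iy$ and at most $\theta_iK_i(1)\le p_i$. Hence
$$F[y]\ge Q\int\min\{1,r_\nu\}\,d\sigma(\nu).\tag{10}$$

The mean $\bar f=\int f_\nu\,d\sigma$ is continuous in $b$ and tends to $1$ as $b\to\infty$. If $\bar f\ge2/3$ at $b=\ln(3/2)$, take this $b$. Otherwise take a larger $b$ with $\bar f=2/3$. In both cases,
$$\bar f\ge\tfrac23,\qquad E+(2-3E)(1-\bar f)=\tfrac23.$$
Averaging (7) now gives $F[y]\ge2Q/3\ge D$.

A saturated consensus with $\sum_id_i\le D$ has $F[x]\le D$. Since $D<Q\le\sum_ip_i$, Lemma 2 gives $x_i\le x\le y\le1$. The same lemma supplies a nondecreasing reference for the clipped rule. By (1), this rule has $d_i\ge0$, and hence $x_i\ge0$.

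For item 3, $\sigma$ is supported on $\{0,\infty\}$. With $b=\sigma\{0\}/\sigma\{\infty\}$, the integral in (10) equals
$$\frac{\dot y+by}{1+b}=\frac{b+e^{-b}}{1+b}\ge c_*.$$
The same comparison applies.

For item 4, take $T=m=1$, $b=b_*$, and
$$(C_1,G_1,p_1)=(1,\epsilon,1),\qquad(C_2,G_2,p_2)=(\epsilon,b,1+b).$$
The constant curtailments $1$ and $b$ deliver $D^*=1+b$ within the limits. Under the clipped rule for $D=cD^*$, $d_1\ge0$ and so $d_2\le D<p_2$. Thus $x_2=x$, and
$$D\le1+\epsilon\dot x+bx,\qquad D\le(1+\epsilon)\dot x+(b+\epsilon)x.$$
Integrate the first inequality on $[0,\sqrt\epsilon]$ and the second on $[\sqrt\epsilon,1]$. This gives
$$\liminf_{\epsilon\to0}x(1)\ge\frac{D-1}be^{-b}+\frac Db(1-e^{-b})=\frac{D-e^{-b}}b>1.\qquad\blacksquare$$

The next result lets the manager change the commitment. A request has *at most $n$ upward revisions* if $[0,T]$ splits into at most $n+1$ intervals on each of which the request is nonincreasing.

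**Theorem 2 (Revised requests without power limits).** For the model of Section II, let $p_i=\infty$ for all $i$.

1. The price of consensus for nonnegative requests with at most $n$ upward revisions is exactly
$$\rho\,[1+(1+\beta)n].$$
For $n=0$, it is approached by two first-order buildings and a constant request.
2. Let $\Lambda\ge1$ and $\Lambda_\beta=(\Lambda+\beta)/(1+\beta)$. The price $\Pi$ for positive requests with $\sup d\le\Lambda\inf d$ satisfies
$$1+(1+\beta)\ln\Lambda_\beta\le\Pi\le(1+\beta)(\rho+\ln\Lambda_\beta).$$

*Proof.* Take $m=1$ and write $B=1+\beta$.

*Upper bound in item 1.* Fix $t$, and let $[t_0,t_1]$ be one of the intervals, truncated at $t$. Put $\tau=t_1-t_0$. Since $d\ge0$ and $l$ is nonincreasing, the contribution of this interval to (3) is at most
$$\int_{t_0}^{t_1}l(t_1-u)d(u)\,du\le\frac{L(\tau)}\tau\int_{t_0}^{t_1}d.$$
This is Chebyshev's inequality for oppositely monotone functions. By Lemmas 1 and 4, the first interval contributes at most $\rho$, and each later one at most $B\rho$.

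*Upper bound in item 2.* Let $\bar d=\sup d$. If $\bar dt\le BK(t)$, then $x(t)\le\bar dL(t)\le B\rho$. Otherwise, since $K(0)>0$, there is $u_0\in(0,t)$ with $\bar du_0=BK(u_0)$.

Define $\tilde d=\bar d$ on $[0,u_0]$ and $\tilde d=Bk$ on $(u_0,t]$. Lemma 1 gives $\int_0^ud(t-v)\,dv\le\int_0^u\tilde d$ for all $u\le t$. Integrate by parts against the positive nonincreasing function $l$, and use $k\le1/L$:
$$x(t)\le\int_0^tl\tilde d\le\bar dL(u_0)+B\ln\frac{L(t)}{L(u_0)}.$$
By Lemma 4, $\eta=\bar dL(u_0)/B$ lies in $[1,\rho]$. Also $t\inf d\le K(t)$, so $\bar dL(t)\le\rho\Lambda$. Since $\eta-\ln\eta$ increases on $[1,\rho]$,
$$x(t)\le B\Big[\eta-\ln\eta+\ln\frac{\rho\Lambda}B\Big]\le B(\rho+\ln\Lambda_\beta).$$

*A construction for both lower bounds.* Take $T=1$, a parameter $M\to\infty$, time scales $\tau_j=M^{-4j}$ for $j=0,\dots,n$, and $\epsilon=M^{-4n-1}$. A building of type $(g,c)$ has air capacitance $\epsilon$, joined by a conductance $g$ to a wall of capacitance $c$:
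$$Y_i(s)=\epsilon s+\frac{gcs}{g+cs}.$$
Each building is assigned to a stage $j$. In stage $0$ it applies $d_i=1/L_i(1)$. In stage $j\ge1$ it precools and then curtails:
$$d_i=-\frac\beta{L_i(1)}+\frac{1+\beta(1-\tau_j)}{L_i(\tau_j)}\,\mathbf 1_{[1-\tau_j,1]}.$$
Concavity gives $tL_i(1)\le L_i(t)\le L_i(1)$, so $-\beta\le x_i\le1$.

The total curtailment and its consensus response have the form
$$d=\sum_{j=0}^nD_j\mathbf 1_{[1-\tau_j,1]},\qquad x(1)=\sum_{j=0}^nD_jL(\tau_j).\tag{11}$$
Lemma 4 for a single building gives $1/L_i(1)\le K_i(1)\le c+\epsilon$. In both choices below, $c\to0$ in every stage $j\ge1$. The precooling contribution to $D_0$ therefore vanishes.

The limits are evaluated by the continuity theorem for Laplace transforms [14, Sec. XIII.1]. It states that pointwise convergence of the transforms of positive measures on $s>0$ implies convergence of their distribution functions at continuity points of the limit. For $A>0$, the distribution function $t\mapsto AL(\tau_jt)$ has transform $A/Y(s/\tau_j)$, and likewise for $L_i$.

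*Lower bound in item 1.* Let $A_j=M^{2j}$. Stage $j$ has two buildings, of types $(aA_j,MA_j\tau_j)$ and $(MA_j,A_j\tau_j)$. For these, $Y_i(s/\tau_j)/A_j$ tends to $a$ and to $s$, respectively. For buildings of other stages it tends to zero, since $gcs/(g+cs)\le\min\{g,cs\}$. Hence
$$A_jL(\tau_j)\to\varphi(a),\qquad D_0\to1+a,\qquad D_j/A_j\to B(1+a)\quad(j\ge1).$$
For large $M$, the request is positive and has $n$ upward revisions. By (11), $x(1)\to\rho(1+Bn)$. When $n=0$, the first-order buildings $(C_i,G_i)=(1/M,a)$ and $(1,1/M)$ give the same limits.

*Lower bound in item 2.* For $\Lambda=1$, a single building suffices. Otherwise fix $S\in(1,\Lambda_\beta)$, and let $g_0=1$ and $g_j=S^{j/n}-S^{(j-1)/n}$ for $j\ge1$. Stage $j$ has one building, of type $(g_j,M^2\tau_j)$. Then $Y(s/\tau_j)\to S^{j/n}$, and
$$L(\tau_j)\to S^{-j/n},\qquad D_0\to1,\qquad D_j\to Bg_j\quad(j\ge1).$$
The ratio $\sup d/\inf d$ tends to $1+B(S-1)<\Lambda$, and $x(1)\to1+Bn(1-S^{-1/n})$. Letting $n\to\infty$ and $S\to\Lambda_\beta$ completes the proof. ∎

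## V. Example and Results

The unbounded growth in Theorem 2 requires walls. For first-order buildings, the consensus response to the request delivered by any trajectories $x_i$ is
$$x=\sum_i\Big[\frac{C_i}C+\Big(\frac{G_i}G-\frac{C_i}C\Big)\frac G{Cs+G}\Big]x_i.$$
Without power limits, the price is thus at most $1+(1+\beta)\delta$ for every request, where $\delta=\sum_i\max\{0,G_i/G-C_i/C\}<1$. For $\beta=1$, this is the outer battery bound of [6] with dissipation rate $G/C$.

Table I of [1] gives the following parameters.

| | B0 | B1 | B2 | B3 | B4 | B5 |
|---|---|---|---|---|---|---|
| $C_i$ [kWh] | 112 | 192 | 72 | 56 | 134.4 | 64 |
| $G_i$ [kW] | 106.7 | 153.6 | 64 | 112 | 192 | 57.1 |
| $p_i$ [kW] | 133.3 | 179.2 | 192 | 140 | 192 | 200 |

The ratio $G/G_0=6.43$ agrees with the conversion factor in [1]. The figures below use $m=1/2$ and omit the governor of [1].

For a four-hour event, no dispatch can average more than $Q\approx422$ kW. Consensus sustains $m/L(4)\approx347$ kW without reaching a power limit, which is at least 82% of the optimum. For a half-hour event, three power limits enter the bound and $Q\approx813$ kW. Theorem 1 then certifies a commitment of 554 kW without simulating the saturated system.

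## VI. Conclusion

This paper quantified the cost of equal comfort under ideal tracking and without ramp limits. For constant requests, saturated consensus gives up at most one third of the available curtailment, for all RC models and power limits. Without power limits, downward revisions do not increase the worst-case price, while each upward revision adds exactly $(1+\beta)\rho$.

Two constants remain undetermined. For the clipped rule on general RC networks, the best guarantee lies between $2/3$ and $c_*$. For the catch-up rule on first-order buildings, it lies between $c_*$ and $1/\rho$.
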